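# Limitations in the controller order for stabilization under message losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the order of a periodic jump linear controller can be reduced when its sensor and actuator messages are randomly lost and acknowledgements are available. The plant is SISO of order $n$, has no poles on the unit circle, and has $m$ unstable poles, no ratio of which is a root of unity. For every such plant and every schedule that preserves minimality, order $n$ is necessary when both loss probabilities are near their critical values. Moreover, no order chosen from the unstable poles alone guarantees tolerance to positive loss probabilities in both channels. In contrast, under equally spaced transmissions, the critical values can be approached with order $m$ if one channel is lossless, which is optimal in the worst case. They can be approached with order $m+1$ if the actuator has a first-order decoder.

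## 1 Introduction

We study a linear plant whose sensor and actuator communicate with a remote controller according to a periodic schedule. In every $N$ steps, $N_1$ measurements and $N_2$ control values are sent, and they are lost with probabilities $\alpha_1$ and $\alpha_2$. The controller is linear and periodic, and its matrices switch with the current losses. For SISO plants and equally spaced transmissions, Ishii [5] showed that an observer-based controller can stabilize the plant exactly when

$$
\alpha_i<\bar\alpha_i:=M^{-2N/N_i},\qquad i=1,2, \tag{1}
$$

where $M$ is the product of the moduli of the unstable poles. He pointed out that the two channels are constrained independently, and proved that a decoder at the actuator cannot relax (1).

Our concern is the order of the controller. Condition (1) involves only the $m$ unstable poles, but the controller of [5] has the order $n$ of the whole plant. One might expect to do much better, since without losses even memoryless time-varying feedback stabilizes a plant under mild conditions [1, 2]. We assume that no pole lies on the unit circle and that no ratio of unstable poles is a root of unity. Allowing controllers of arbitrarily long period, we prove the following.

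1. For every plant, no controller of order below $n$ stabilizes near the corner $(\bar\alpha_1,\bar\alpha_2)$, provided that the schedule preserves minimality (Theorem 1).
2. Given the unstable poles, an order $d$, and any $\alpha_1,\alpha_2>0$, some plant with these unstable poles cannot be stabilized with order $d$ under any schedule (Theorem 2).
3. If one channel is lossless and transmissions are equally spaced, order $m$ attains (1) for every plant. Order $m-1$ guarantees no positive loss probability (Theorems 2 and 3).
4. With a first-order decoder and equally spaced transmissions, order $m+1$ attains all of (1) for every plant (Theorem 3).

Thus both the independence of the channels and the redundancy of the decoder depend on the controller having full order.

The product bound goes back to Elia [3], and the Riccati operator used below is that of Sinopoli et al. [10]. Later work treats the effect of nonminimum phase zeros [7], gains selected from a finite loss history [11], and dropout compensation at the actuator [14]. Closest to our question is the synthesis of reduced-order compensators for systems with white parameters [12], which designs a controller of prescribed order. We know of no earlier lower bound on the order for the present problem. Our use of determinants follows the volume arguments of data-rate theory [8]. The constructions borrow multirate output sampling [4], generalized holds [6], and time division among unstable modes, as in [13].

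Section 2 describes the setup, and Section 3 collects inequalities on second moments. Section 4 contains the main results, Section 5 gives an example, and Section 6 concludes.

## 2 Remote control with a controller of given order

The plant is a minimal SISO system

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k,\qquad x_k\in\mathbb R^n .
$$

Call a list of nonzero complex numbers *nondegenerate* if no ratio of two entries with different indices is a root of unity. The following is assumed throughout.

**Assumption 1.** The matrix $A$ has no eigenvalue on the unit circle, and its unstable eigenvalues $\lambda_1,\dots,\lambda_m$, $m\ge1$, form a nondegenerate list.

Unless stated otherwise, we take $x=(x^u,x^s)$ and $A=\mathrm{diag}(A_u,A_s)$, with $B$ and $C$ partitioned accordingly. Here $A_s$ is stable, and $A_u$ is block diagonal with scalar blocks and scaled rotations. In particular, $A_u$ is normal.

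The switching patterns $S_{1,k},S_{2,k}\in\{0,1\}$ are $N$-periodic, with $N_1,N_2\ge1$ ones per period. Their ones mark the *sensor slots* and the *actuator slots*. A pattern is *uniform* if its slots are equally spaced. The loss variables $\theta_{i,k}\in\{0,1\}$ are mutually independent, with $\mathrm{Prob}\{\theta_{i,k}=0\}=\alpha_i<1$. Put

$$
\gamma_{i,k}=\theta_{i,k}S_{i,k},\qquad \hat y_k=\gamma_{1,k}y_k,\qquad u_k=\gamma_{2,k}\hat u_k .
$$

A *controller of order $d$* has the form

$$
\begin{aligned}
\xi_{k+1}&=\hat A_{k,\theta_{1,k},\theta_{2,k}}\xi_k+\hat B_{k,\theta_{2,k}}\hat y_k,\\
\hat u_k&=\hat C_{k,\theta_{1,k}}\xi_k+\hat D_k\hat y_k,\qquad \xi_k\in\mathbb R^d .
\end{aligned} \tag{2}
$$

Its period may be any multiple of $N$. This is the class of [5, Section 3] with the dimension left free, since repeating a pattern does not change $N/N_i$.

The closed loop is *stable* if $\sum_k E|(x_k,\xi_k)|^2<\infty$ for all initial states. Equivalently, $E[\Phi\otimes\Phi]$ has spectral radius below one, where $\Phi$ is the transition matrix over one period. Second moments then decay exponentially.

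**Proposition 1** ([3]; [5, Section 4.2]). *Let the patterns be uniform and let (1) hold. Then there are gains $F_1,F_2$ for which the systems with state matrices $A_u+\gamma_{1,k}F_1C_u$ and $A_u+\gamma_{2,k}B_uF_2$ are stable. An observer-based controller of order $n$ stabilizes the plant.*

Assumption 1 ensures that the sampled unstable part is controllable and observable, as this result requires.

We will also use a *duality*. The closed-loop matrix is

$$
\begin{bmatrix}A+\gamma_1\gamma_2B\hat DC&\gamma_2B\hat C_{\theta_1}\\ \gamma_1\hat B_{\theta_2}C&\hat A_{\theta_1,\theta_2}\end{bmatrix}.
$$

Transposing it and reversing time gives a closed loop for the same transfer function and a controller of the same order. The channels are interchanged and the patterns are reversed. Since $\Phi$ becomes $\Phi^T$, stability is preserved.

## 3 Second moments under message losses

This section states the tools for the lower bounds. Their proofs are in the Appendix.

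In all lower bounds, we take $\xi_0=0$ and a random $x_0$, independent of the losses, with $Ex_0x_0^T=I$. For a random vector $v$, write $\|v\|^2=E|v|^2$ and $\Sigma(v)=Evv^T$. Let $\Sigma(v|\xi)=\Sigma(v-H\xi)$, where $H\xi$ is the linear least squares estimate of $v$. For $X\succeq0$, let $\sigma_p(X)$ be its $p$th largest eigenvalue and $\|X\|=\sigma_1(X)$.

The order enters through one fact. If $\xi\in\mathbb R^d$, then $\Sigma(v)-\Sigma(v|\xi)$ is positive semidefinite of rank at most $d$, so

$$
\sigma_p(\Sigma(v|\xi))\ge\sigma_{p+d}(\Sigma(v)). \tag{3}
$$

**Lemma 1.** *For each $q$ there is an integer $Z$ with the following property. If $(A_0,B_0)$ is a controllable single-input pair of order at most $q$ with nondegenerate spectrum, then any $Z$ of the vectors $A_0^kB_0$, $k\ge0$, span the state space.*

The next lemma limits what the controller can learn in one step. Put $\Pi_k=\Sigma(x_k|\xi_k)$.

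**Lemma 2.** *Let $\alpha_1>0$. Then*

$$
\Pi_{k+1}\succeq\alpha_1A\Pi_kA^T. \tag{4}
$$

*Let $V$ be a possibly complex matrix of full column rank with $AV=VA_V$, where $A_V$ is invertible. There is a largest Hermitian $Y_k$ with $VY_kV^*\preceq\Pi_k$. It is positive definite, and*

$$
\det Y_{k+1}\ge\frac{|\det A_V|^2\det Y_k}{1+S_{1,k}(\alpha_1^{-1}-1)\tau_k},\qquad
\tau_k:=\frac{CVY_kV^*C^T}{C\Pi_kC^T}\in(0,1]. \tag{5}
$$

A *subsystem* is a fixed linear image $v_k\in\mathbb R^q$ of $x_k$ that obeys $v_{k+1}=A_0v_k+B_0u_k$. Let $\mathcal F_j$ be generated by $x_0$ and the losses before time $j$, and set

$$
W_{j,l}=\Sigma\big(v_l-E[v_l|\mathcal F_j]\big)\preceq\Sigma(v_l).
$$

This is the part of the second moment created by losses from time $j$ on.

**Lemma 3.** *For every subsystem and $j\le k<l$,*

$$
\Sigma(v_{k+1})\succeq\alpha_2A_0\Sigma(v_k)A_0^T, \tag{6}
$$

$$
W_{j,l}\succeq\alpha_2^{\,l-k}\|u_k\|^2\,(A_0^{l-1-k}B_0)(A_0^{l-1-k}B_0)^T. \tag{7}
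$$

The last lemma says that damping a subsystem creates such noise in every direction. If measurements arrive late, a small controller cannot remove it.

**Lemma 4.** *Let $(A_0,B_0)$ be a controllable subsystem of order $q$, with $A_0$ normal and of nondegenerate spectrum. Let $\mu$ be the smallest modulus of its eigenvalues, and let $0<r<\mu$ and $\alpha_2\ge\delta>0$. For $1\le p\le q$, put $w_k=\sigma_p(\Sigma(v_k))^{1/2}$. There are integers $L_0,D$ and a constant $c_0>0$, depending only on $A_0,B_0,r,\delta$, such that the following hold.*

*(i) For every $j$, either $w_{j+L_0}\ge r^{L_0}w_j$ or $W_{j,j+L_0}\succeq c_0w_j^2I$.*

*(ii) If $CA^iB=0$ for $0\le i<D$ and $p+d\le q$, then $w_k\ge\delta^{D/2}r^{k-j}w_j$ for all $k\ge j$.*

## 4 Limitations in the controller order

We first consider losses near the critical values, then small losses, and finally two configurations in which a low order suffices.

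### 4.1 Loss probabilities near the critical values

The patterns *preserve minimality* if each of the families

$$
\{A^{nN-1-k}B:\ 0\le k<nN,\ S_{2,k}=1\},\qquad
\{CA^k:\ 0\le k<nN,\ S_{1,k}=1\} \tag{8}
$$

has rank $n$. This always holds for $N=1$. It holds for all patterns if the whole spectrum of $A$ is nondegenerate.

**Theorem 1.** *Let the plant satisfy Assumption 1, and let the patterns preserve minimality. There is $\epsilon>0$, depending only on the plant and the patterns, such that if*

$$
e^{-\epsilon}\bar\alpha_i\le\alpha_i<\bar\alpha_i,\qquad i=1,2,
$$

*then every stabilizing controller (2), of any period, has order at least $n$.*

*Proof.* Suppose that a controller of order $d<n$ stabilizes. Take $\epsilon\le1$, and set $\delta=e^{-1}\min_i\bar\alpha_i$ and $\bar\alpha=\max_i\bar\alpha_i<1$. The letter $c$ denotes positive constants that depend only on the plant and the patterns.

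Let $X_k=\Sigma(x_k^u)$ and $\Pi^u_k=\Sigma(x^u_k|\xi_k)$. Take $Y_k$ from Lemma 2 with $V=[I\ \ 0]^T$. Then $0\prec Y_k\preceq\Pi_k^u\preceq X_k$, and $X_k$ is bounded. Define

$$
g_{1,k}=\log\frac{\det Y_{k+1}}{M^2\alpha_1^{S_{1,k}}\det Y_k},\qquad
g_{2,k}=\log\frac{\det X_{k+1}}{M^2\alpha_2^{S_{2,k}}\det X_k}.
$$

These measure how much of each channel is wasted at time $k$. Telescoping gives

$$
\sum_{k<T}g_{i,k}\le\epsilon T+O(1). \tag{9}
$$

By (5), $g_{1,k}\ge0$.

*Step 1: Efficient actuation requires a good estimate.* For $H\ge1$, let $g=\sum_{l=k}^{k+H-1}g_{2,l}$ and $\mu=\min_i|\lambda_i|$. We claim that

$$
g\ge0,\qquad \mu^{2H}\|\Pi_k^u\|\le(m+\delta^{-H}g)\,\|X_{k+H}\|. \tag{10}
$$

Relabel time so that $k=0$. Starting from $P_H=X_H^{-1}$, define backward

$$
\rho_l=S_{2,l}(1-\alpha_2)B_u^TP_{l+1}B_u,\qquad
K_l=-\frac{B_u^TP_{l+1}A_u}{B_u^TP_{l+1}B_u},\qquad
P_l=A_u^TP_{l+1}A_u-\rho_lK_l^TK_l .
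$$

Then $P_l\succ0$ and $\det P_l=M^2\alpha_2^{S_{2,l}}\det P_{l+1}$, so $\det(P_0X_0)=e^{-g}$. Since $\hat u_l$ is independent of $\theta_{2,l}$, completing squares yields

$$
m=\operatorname{tr}(P_0X_0)+\sum_{l<H}\rho_l\|\hat u_l-K_lx_l^u\|^2 .
$$

The arithmetic–geometric mean inequality gives $\operatorname{tr}(P_0X_0)\ge me^{-g/m}\ge m-g$. Hence the sum is at most $g$, and $g\ge0$.

When $\theta_{1,l}=0$, the value $\hat u_l$ is a linear function of $\xi_l$ alone. Together with (4), this gives

$$
\|\hat u_l-K_lx^u_l\|^2\ge\alpha_1K_l\Pi^u_lK_l^T\ge\delta^HK_lA_u^l\Pi^u_0(K_lA_u^l)^T .
$$

The recursion for $P_l$ telescopes to

$$
\sum_{l<H}\rho_l(K_lA_u^l)^TK_lA_u^l=(A_u^H)^TP_HA_u^H-P_0 .
$$

Using $\operatorname{tr}(P_0\Pi_0^u)\le\operatorname{tr}(P_0X_0)\le m$, we obtain

$$
\operatorname{tr}\big(X_H^{-1}A_u^H\Pi_0^u(A_u^H)^T\big)\le m+\delta^{-H}g .
$$

This proves (10). The case $H=1$ shows that $g_{2,k}\ge0$.

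*Step 2: An interval with little waste forces growth.* Fix $r\in(1,\mu)$. Let $w_k=\|X_k\|^{1/2}$, and take $L_0$ from Lemma 4 for the subsystem $x^u$. For an $H$ chosen below, put

$$
J=L_0+(2n+1)N+H,\qquad g_0=\min\{\delta^H,\ \tfrac12\log(1/\bar\alpha)\}.
$$

Call $j$ *good* if $\sum_{k=j}^{j+J-1}(g_{1,k}+g_{2,k})\le g_0$. We claim that for every good $j$,

$$
w_{j'}\ge r^{j'-j}w_j\quad\text{for some } j'\in(j,j+J]. \tag{11}
$$

By Lemma 4(i), we may assume $X_{j+L_0}\succeq cw_j^2I$. Let $t_0$ be the first multiple of $N$ not below $j+L_0$, and let $t_1=t_0+nN$. By (6), $X_k\succeq cw_j^2I$ on $[t_0,t_1)$.

At every actuator slot $k$ in this interval, goodness gives $\det X_{k+1}\le\bar\alpha^{1/2}\det(A_uX_kA_u^T)$. Hence some unit vector $z$ satisfies

$$
\|z^Tx^u_{k+1}\|\le\bar\alpha^{1/(4m)}\|z^TA_ux_k^u\| .
$$

The triangle inequality implies $\|u_k\|\ge cw_j$. Average (7) for the full state over these slots. By (8), $\Sigma(x_{t_1})\succeq cw_j^2I$. Since $d<n$, (3) gives

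$$
\|\Pi_{t_1}\|\ge cw_j^2 .
$$

By (4) and (8), some sensor slot $k\in[t_1,t_1+nN)$ then has $C\Pi_kC^T\ge cw_j^2$. At this slot, goodness and (5) give $1+(\alpha_1^{-1}-1)\tau_k\ge\bar\alpha^{-1/2}$, so $\tau_k\ge c$. Therefore $\|\Pi_k^u\|\ge\|Y_k\|\ge cw_j^2$.

Now (10) and $g_0\le\delta^H$ yield $w_{k+H}\ge c\mu^Hw_j$, with $c$ independent of $H$. As $\mu>r$, we can fix $H$ so that $c\mu^H\ge r^J$. This proves (11).

*Step 3: Most times are good.* By (9), at most $2\epsilon JT/g_0+O(1)$ times below $T$ fail to be good. Start at time $0$. From a good $j$, move to the time $j'$ in (11). From any other $j$, move to $j+1$, where $w_{j+1}\ge\sqrt\delta\,rw_j$ by (6). Along the resulting sequence,

$$
\log w_j\ge j\Big(\log r-\frac{\epsilon J}{g_0}\log\frac1\delta\Big)-O(1).
$$

For small $\epsilon$, this contradicts the boundedness of $X_k$. ∎

Near the corner, almost every control message must be large, and its possible loss disturbs all $n$ modes. Almost every measurement must also be informative about the unstable modes. The controller can meet both demands only by tracking the whole state.

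### 4.2 Small loss probabilities

One might still hope that a low order suffices for some weaker version of (1). The next result rules out every such version that is stated in terms of the unstable poles.

**Theorem 2.** *Let $\lambda_1,\dots,\lambda_m$ be a nondegenerate list outside the closed unit disc, closed under conjugation, and let $0<\delta<1$.*

*(i) There is a plant with exactly these unstable poles that no controller (2) of order below $m$ stabilizes, under any patterns, if $\max(\alpha_1,\alpha_2)\ge\delta$.*

*(ii) For every $d$, there is a plant with exactly these unstable poles that no controller (2) of order at most $d$ stabilizes, under any patterns, if $\min(\alpha_1,\alpha_2)\ge\delta$.*

*In both cases, all other poles lie inside the unit circle.*

Let $G_u(z)=1/\prod_i(z-\lambda_i)$, with a minimal realization $(A_u,B_u,C_u)$ in which $A_u$ is normal.

*Proof of (i).* Take $r\in(1,\min_i|\lambda_i|)$ and the corresponding $D$ from Lemma 4. For the plant $z^{-D}G_u$, Lemma 4(ii) with $p=1$ shows that $\|x^u_k\|\to\infty$ whenever $d<m$ and $\alpha_2\ge\delta$. The case $\alpha_1\ge\delta$ follows by duality. ∎

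For (ii), we use plants of the form

$$
G(z)=z^{-D}\Big(\eta\,G_u(z)+\sum_{i=1}^q\frac1{z-\omega_i}\Big), \tag{12}
$$

where $q>d$, the $\omega_i\in(0,1)$ are distinct, and $\eta>0$ is small. Realize (12) by the states $x^u$ and $s\in\mathbb R^q$, followed by a shift register of length $D$. In this subsection, $(A_s,B_s,C_s)$ denotes the diagonal realization of the sum. Thus $CA^Dx=\eta C_ux^u+C_ss$, and the realization is minimal for small $\eta$.

Suppose that a controller of order at most $d$ stabilizes (12), with $\alpha_1,\alpha_2\ge\delta$. Let $h=2\log|\lambda_1|$. Let $V$ be an eigenvector of $A$ for $\lambda_1$ whose $x^u$-part $V_u$ has unit length. With the scalar $Y_k$ of Lemma 2, define

$$
a_k=e^{-hk}\|V_u^*x_k^u\|^2,\qquad b_k=e^{-hk}Y_k,
$$

$$
\varphi_k=-\log\sup_{i\ge k}a_i,\qquad \psi_k=-\log\min_{i\le k+D}b_i .
$$

The nondecreasing sequences $\varphi_k$ and $\psi_k$ record the progress of control and of estimation. By (6) and (5), each increases by at most $\log(1/\delta)$ per step. Stability and $b_k\le a_k$ give

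$$
\psi_k\ge\varphi_k\ge hk-O(1). \tag{13}
$$

Fix $\chi>0$. Take $Z$ from Lemma 1 for order $m+q$, and an integer $L\ge Z\chi^{-1}\log(1/\delta)$. Divide time into windows $[j,j+L)$, $j\in L\mathbb Z_+$, each named by its starting time.

A window is a *control window* if $\varphi_{k+1}-\varphi_k>\chi$ at $Z$ or more of its times. An *estimation window* is defined in the same way using $\psi$. Over a window that is not a control window, $\varphi$ increases by at most $2\chi L$. The corresponding statement holds for $\psi$.

**Lemma 5.** *There is $c>0$, independent of $\eta$, the controller, the patterns, and $\alpha_1,\alpha_2\ge\delta$, such that for every control window $j$ and every estimation window $t$,*

$$
\Sigma(s_{j+L})\succeq c\,e^{hj-\varphi_j}I,\qquad
c\,\sigma_{d+1}(\Sigma(s_t))\le\eta^2e^{ht-\psi_t}. \tag{14}
$$

*Proof.* All constants in this proof have the stated independence.

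If $\varphi_{k+1}-\varphi_k>\chi$, then $a_k=e^{-\varphi_k}$ and $a_{k+1}<e^{-\chi}a_k$. Since $V_u^*x^u_{k+1}=\lambda_1V_u^*x^u_k+V_u^*B_uu_k$, it follows that $\|u_k\|^2\ge c'e^{hk-\varphi_k}$. Within the window, $\varphi_k\le\varphi_j+L\log(1/\delta)$. Averaging (7) over $Z$ such times and applying Lemma 1 gives the first inequality. The constant is uniform because these times have only finitely many possible positions in a window.

Now let $k=t+i$, $0\le i<L$, satisfy $\psi_{k+1}-\psi_k>\chi$. Then

$$
b_{k+D+1}=e^{-\psi_{k+1}}<e^{-\chi}b_{k+D}.
$$

By (5), $\tau_{k+D}\ge\chi\delta$ and $b_{k+D}\le e^{-\psi_t}/\delta$. Also $|CV|=\eta|\lambda_1|^{-D}|C_uV_u|$. Writing $Q=\eta^2e^{ht-\psi_t}$, we obtain $C\Pi_{k+D}C^T=O(Q)$.

Let $H\xi_{t+D}$ be the least squares estimate of $x_{t+D}$. By (4),

$$
E\,|CA^i(x_{t+D}-H\xi_{t+D})|^2=O(Q).
$$

Let $\mathcal E$ be the event that $\theta_{2,l}=0$ for $t\le l<t+D$. It has probability at least $\delta^D$, so the same bound holds conditionally on $\mathcal E$. On this event,

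$$
CA^ix_{t+D}=C_uA_u^i(\eta x_t^u)+C_sA_s^is_t .
$$

By the transpose of Lemma 1, the rows $(C_uA_u^i,\ C_sA_s^i)$ for $Z$ such values of $i$ form a matrix of full column rank. This matrix does not involve $\eta$. Applying a left inverse gives a matrix $H'$ with

$$
E\big[\,|s_t-H'\xi_{t+D}|^2\,\big|\,\mathcal E\big]=O(Q).
$$

The event $\mathcal E$ is independent of $s_t$. Hence (3), applied under the conditional law, proves the second inequality. ∎

*Proof of Theorem 2(ii).* Choose $r\in(1/|\lambda_1|,1)$, $q=2d+1$, and distinct $\omega_i\in(r,1)$. Set $\kappa=h-2\log r$, so that $h<\kappa<2h$. Choose $\chi>0$ with $\kappa+2\chi<2h$, and take $D$ from Lemma 4 for the subsystem $s$. None of these choices depends on $\eta$.

Let $j$ be a control window and $t$ a later estimation window. Lemma 4(ii) with $p=d+1$ links the two inequalities in (14), and gives

$$
\psi_t\le\varphi_j+\kappa(t-j)-\Delta,\qquad \Delta=2\log(1/\eta)-O(1). \tag{15}
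$$

Here $O(1)$ is uniform as in Lemma 5. Put $R=L\log(1/\delta)$, and fix $\eta$ so small that $\Delta\ge3R$.

Since $2\chi<h$, (13) shows that there are infinitely many windows of each kind. Given a control window $j$, let $t$ be the first estimation window after $j$, and $j'$ the first control window after $t$. Let $t'\ge t$ be the last estimation window before $j'$. Using $\varphi_t\le\psi_t$, we have

$$
\varphi_{j'}\le\varphi_t+R+2\chi(j'-t)\le\psi_j+2R+2\chi(j'-j).
$$

Using (15) for $j$ and $t'$, and $2\chi<\kappa$, we have

$$
\psi_{j'}\le\psi_{t'}+R+2\chi(j'-t')\le\varphi_j+\kappa(j'-j)+R-\Delta .
$$

Adding these gives

$$
\varphi_{j'}+\psi_{j'}\le\varphi_j+\psi_j+(\kappa+2\chi)(j'-j).
$$

Iterating from $j'$ contradicts (13), since $\kappa+2\chi<2h$. ∎

The obstruction here comes from stable poles. Control losses excite them, the delay prevents active damping, and their output hides the unstable mode for too long. A single unstable pole is enough for this to happen.

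### 4.3 Low-order control with a lossless channel or a decoder

We use the decoders of [5, Section 4.3], with a scalar state $\zeta_k$ and the period of the controller:

$$
\zeta_{k+1}=A_{D,k}\zeta_k+B_{D,k}u_k,\qquad
u_k=\gamma_{2,k}\hat u_k+(1-\gamma_{2,k})C_{D,k}\zeta_k . \tag{16}
$$

The decoder is *internally stable* if $\zeta_k\to0$ when all messages are lost. Stability of the closed loop now includes $\zeta_k$.

**Theorem 3.** *Let the plant satisfy Assumption 1, let the patterns be uniform, and let (1) hold.*

*(i) If $\alpha_1=0$ or $\alpha_2=0$, some controller (2) of order $m$ stabilizes the plant.*

*(ii) In all cases, some controller (2) of order $m+1$, together with an internally stable first-order decoder (16), stabilizes the plant.*

*Proof.* (i) By duality, we may assume $\alpha_1=0$. Let $k_0<N$ be a sensor slot, and let $f$ be the characteristic polynomial of $A_s^N$. Consider the rows

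$$
CA^{k_0}f(A^N)A^{iN},\qquad 0\le i<m .
$$

They vanish on the stable part. They have rank $m$ on the unstable part, because $f(A_u^N)$ is invertible and $(A_u^N,C_u)$ is observable. Hence, with zero input, $x^u_{nN}$ is a linear function of the measurements received in $[0,nN)$.

At the start of each period, the controller discards its state and sends zeros for $nN$ steps. During these steps it accumulates this linear function in $\xi\in\mathbb R^m$. For the next $T$ steps, where $T$ is a multiple of $N$, it uses

$$
\hat u_k=F_2\xi_k,\qquad \xi_{k+1}=(A_u+\gamma_{2,k}B_uF_2)\xi_k .
$$

In this phase $\xi_k=x^u_k$. By Proposition 1, $\|\xi_k\|$ and $\|u_k\|$ decay exponentially, and so does $\|x^s_k\|$. For large $T$, the period map is a contraction in mean square.

(ii) Each period has $m$ rounds. Round $i$ consists of a transmission phase of length $T_i=N\lceil K\log|\lambda_i|\rceil$ and a playback phase of length $nN$. The period is thus $T=NK\log M+O(1)$ as $K\to\infty$. Count time from the start of the period. The controller state is $(\hat x,\hat\zeta)\in\mathbb R^m\times\mathbb R$, and $\varepsilon>0$ is a small parameter.

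In transmission phase $i$, set $(A_D,B_D,C_D)=(1,1/\varepsilon,0)$ and

$$
\begin{aligned}
\hat u_k&=\varepsilon\big([A_u^{-k}\hat x_k]_i-\hat\zeta_k\big),\qquad
\hat\zeta_{k+1}=\hat\zeta_k+\gamma_{2,k}\hat u_k/\varepsilon,\\
\hat x_{k+1}&=A_u\hat x_k+F_1(\gamma_{1,k}C_u\hat x_k-\hat y_k).
\end{aligned}
$$

Let playback phase $i$ be $[t-nN,t)$, and let $\mathbf 1_i$ be the $i$th unit vector. By controllability, there are numbers $\pi_k$ with

$$
\sum_{k=t-nN}^{t-1}A^{t-1-k}B\pi_k=-(A_u^t\mathbf 1_i,\ 0).
$$

In this phase, set $C_{D,k}=\pi_k$, $B_{D,k}=0$, $\hat u_k=\pi_k\hat\zeta_k$, and $\hat x_{k+1}=A_u\hat x_k+B_u\hat u_k$. Hold $\zeta$ and $\hat\zeta$ constant, and reset both to zero at the last step.

The reset makes the decoder internally stable and ensures that $\zeta=\hat\zeta$ afterwards. During playback the input is then $\pi_k\zeta_k$, whether or not a message arrives. It suffices to study the period map on $(x,\hat x)$, started with $\zeta=\hat\zeta=0$.

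This map is polynomial in $\varepsilon$, so consider first $\varepsilon=0$. The plant then receives no input during transmission, and a playback has no net effect on $x^s$. The error $e=x^u-\hat x$ obeys

$$
e_{k+1}=(A_u+\gamma_{1,k}F_1C_u)e_k+\gamma_{1,k}F_1C_sx_k^s
$$

during transmission, and $e_{k+1}=A_ue_k$ during playback. Hence the period map is block triangular in $(x^s,e,x^u)$. Its first two diagonal blocks tend to zero in mean square as $K\to\infty$, by the stability of $A_s$ and Proposition 1.

For the third block, put $x^s_0=e_0=0$. Round $i$ sets the $i$th coordinate of $A_u^{-k}x^u_k$ to zero unless all $T_iN_2/N$ messages of its transmission phase are lost. It leaves the other coordinates unchanged. Therefore

$$
E|x_T^u|^2=\sum_i|\lambda_i|^{2T}\alpha_2^{T_iN_2/N}\,[x_0^u]_i^2 .
$$

The $i$th coefficient is $O\big((M^{2N}\alpha_2^{N_2})^{K\log|\lambda_i|}\big)$, which tends to zero by (1).

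Fix a large $K$. After rescaling the three blocks of coordinates, the period map is a strict contraction in mean square. This persists for small $\varepsilon>0$. ∎

By Theorem 2(i), the order $m$ in part (i) is optimal in the worst case. Part (ii) is consistent with [5], since the decoder does not enlarge (1). Its benefit is that the input waveform no longer depends on the losses, so it can be shaped to leave the stable modes at rest.

Theorem 2(ii) with $d=m+2$ shows that this benefit is unbounded. On those plants, a controller with $m+2$ states fails at loss probabilities as small as $\delta$. With one of the states moved to the actuator, all of (1) is attainable.

## 5 Example

Let $N=1$, $\alpha_1=\alpha_2=\alpha$, $n\ge3$, and

$$
G(z)=\frac{\eta}{z-2}+\sum_{i=1}^{n-1}\frac1{z-\omega_i},
$$

with $\eta>0$ and distinct $\omega_i\in(0,1/2)$. Condition (1) reads $\alpha<1/4$. For small $\eta$, removing two controller states essentially squares this bound.

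**Proposition 2.** *For each $d$ with $1\le d\le n-2$, the supremum of the loss probabilities tolerated by controllers of order $d$ tends to $1/16$ as $\eta\to0$.*

*Proof.* Suppose that such a controller stabilizes with $\alpha\ge\delta>1/16$. Use the windows of Section 4.2 with $D=0$, $q=n-1$, and $h=\log4$. By (13), the windows of each kind have lower density at least $(h-2\chi)/\log(1/\delta)$. This exceeds $1/2$ for small $\chi$. Hence some control window $j$ is immediately followed by an estimation window. Since $\psi_{j+L}\ge\varphi_j$, (14) gives $c^2\le4^L\eta^2$, which fails for small $\eta$.

Conversely, let $\alpha<1/16$, and choose $\beta<1/2$ larger than $2\sqrt\alpha$ and all the $\omega_i$. Take $B_u=C_u=1$ and $e=x^u-\xi$. Alternate two phases of $T$ steps, starting from a state of unit size.

In the first phase, use $\hat u_k=0$ and $\xi_{k+1}=2(1-\theta_{1,k})\xi_k+2\hat y_k/\eta$. Then

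$$
e_{k+1}=2(1-\theta_{1,k})e_k-2\theta_{1,k}C_ss_k/\eta .
$$

The phase ends with $\|(e,s)\|=O(\beta^T)$ and $\|\xi\|=O(2^T)$.

In the second phase, use $\hat u_k=-2\xi_k$ and $\xi_{k+1}=2(1-\theta_{2,k})\xi_k$. This multiplies $e$ by $2^T$ and $\|(\xi,s)\|$ by $O(\beta^T)$. The final state has size $O((2\beta)^T)$, so a first-order controller stabilizes for large $T$. ∎

The table collects the results for this plant.

| Configuration | Supremum of tolerable $\alpha$ |
|---|---|
| Observer-based controller of order $n$ [5] | $1/4$ |
| Any order from $1$ to $n-2$ | tends to $1/16$ as $\eta\to0$ |
| Order $2$ with a first-order decoder | at least $1/4$ |

## 6 Conclusion

Under Assumption 1 and patterns that preserve minimality, the controller order in [5] cannot be lowered without giving up part of the region (1). For uniform patterns, a lossless channel or a first-order decoder makes the required order depend only on the number of unstable poles.

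The lower bounds concern the class (2). They do not cover nonlinear controllers or gains that depend on a longer loss history. The constructions use long periods and possibly large gains, and they address stability only. The exact region of loss probabilities for a given plant and an intermediate order remains open.

## Appendix

*Proof of Lemma 1.* By Schmidt's theorem [9], the number of zeros of a nonzero complex linear recurrence with nondegenerate characteristic roots is bounded in terms of its order alone. For $z\ne0$, the sequence $z^TA_0^kB_0$ is such a recurrence, by controllability. Take $Z$ larger than the bound. For positive eigenvalues, Descartes' rule of signs already gives $Z=q$. ∎

*Proof of Lemma 2.* Write $x_k=H\xi_k+e$, where $Ee\xi_k^T=0$ and $\Sigma(e)=\Pi_k$. For any matrix $H'$,

$$
x_{k+1}-H'\xi_{k+1}=(A+\gamma_{1,k}L_\theta C)e+J_\theta\xi_k .
$$

The matrices $L_\theta,J_\theta$ depend only on the losses at time $k$, which are independent of $(e,\xi_k)$. Thus the two terms are uncorrelated.

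Let $z$ be the unit vector along $\Pi_k^{1/2}C^T$, or zero if that vector vanishes. For every $L$,

$$
(A+LC)\Pi_k(A+LC)^T\succeq A\Pi_k^{1/2}(I-zz^T)\Pi_k^{1/2}A^T .
$$

Averaging over the losses gives

$$
\Pi_{k+1}\succeq A\Pi_k^{1/2}R\,\Pi_k^{1/2}A^T,\qquad R=I-S_{1,k}(1-\alpha_1)zz^T .
$$

Since $R\succeq\alpha_1I$, (4) follows.

As $\Pi_0=I$, the range of $\Pi_k$ contains that of $A^k$, and hence that of $V$. Therefore $Y_k=(V^*\Pi_k^\dagger V)^{-1}\succ0$, where $\dagger$ denotes the pseudoinverse. Observability gives $CV\ne0$, so $\tau_k\in(0,1]$.

Put $T=(\Pi_k^\dagger)^{1/2}V$. From $R\succeq T(T^*R^{-1}T)^{-1}T^*$, we get

$$
Y_{k+1}\succeq A_V(T^*R^{-1}T)^{-1}A_V^*,\qquad
T^*R^{-1}T=Y_k^{-1}+S_{1,k}(\alpha_1^{-1}-1)\frac{(CV)^*CV}{C\Pi_kC^T}.
$$

Taking determinants proves (5). ∎

*Proof of Lemma 3.* Restricting to the event $\theta_{2,k}=0$ gives (6). We have $W_{j,l}=E\operatorname{Cov}(v_l|\mathcal F_j)$, and further conditioning can only reduce this matrix. Conditioning also on $\theta_{2,k}$ gives

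$$
W_{j,k+1}\succeq\alpha_2A_0W_{j,k}A_0^T .
$$

Conditioning instead on $\mathcal F_k$ and $\theta_{1,k}$ gives

$$
W_{j,k+1}\succeq S_{2,k}\alpha_2(1-\alpha_2)\|\hat u_k\|^2B_0B_0^T=\alpha_2\|u_k\|^2B_0B_0^T .
$$

Apply the second inequality at time $k$ and the first at times $k+1,\dots,l-1$ to obtain (7). ∎

*Proof of Lemma 4.* The number $w_k$ is the $p$th singular value of the map $z\mapsto z^Tv_k$ into the square integrable random variables. Hence (6) and the perturbation inequality for singular values give

$$
w_{k+1}\ge\sqrt\delta\,\mu w_k,\qquad w_{k+1}\ge\mu w_k-|B_0|\,\|u_k\|. \tag{17}
$$

(i) Fix $\nu\in(r,\mu)$, and choose $L_0\ge1$ with $\delta^{Z/2}\nu^{L_0}\ge r^{L_0}$. If $w_{k+1}<\nu w_k$ at fewer than $Z$ times in $[j,j+L_0)$, then $w_{j+L_0}\ge r^{L_0}w_j$.

Otherwise, (17) gives $Z$ times in this interval at which

$$
\|u_k\|\ge(\mu-\nu)w_k/|B_0|\ge c'w_j .
$$

Average (7) over these times. By Lemma 1, the corresponding vectors span $\mathbb R^q$. There are finitely many possible sets of positions, so $W_{j,j+L_0}\succeq c_0w_j^2I$ with a uniform $c_0>0$.

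(ii) Choose $D\ge L_0$ with $c_0\mu^{2(D-L_0)}\ge r^{2D}$. Fix a $j$ for which the second alternative in (i) holds. Let a tilde denote subtraction of the conditional expectation given $\mathcal F_j$, and put $U_k=\Sigma(\tilde v_k|\tilde\xi_k)$. By (3) and $p+d\le q$,

$$
\sigma_p(U_{j+L_0})\ge c_0w_j^2 .
$$

For $j\le k<j+D$, we have $y_k=CA^{k-j}x_j$, so $\tilde y_k=0$. Thus for every matrix $H$ there is a deterministic matrix $J$ with

$$
E[\tilde v_{k+1}-H\tilde\xi_{k+1}\,|\,\mathcal F_k]=A_0\tilde v_k+J\tilde\xi_k .
$$

Conditional expectation does not increase second moments, so $U_{k+1}\succeq A_0U_kA_0^T$. Consequently,

$$
w_{j+D}^2\ge\sigma_p(U_{j+D})\ge c_0\mu^{2(D-L_0)}w_j^2\ge r^{2D}w_j^2 .
$$

In either alternative, every $j$ is followed within $D$ steps by a $j'$ with $r^{-j'}w_{j'}\ge r^{-j}w_j$. Chain these steps up to time $k$, and apply the first inequality in (17) to the remaining stretch, which has fewer than $D$ steps. This proves (ii). ∎
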